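# Learning Mixtures of Partial Credit Models from 4C − 2 Responses per User

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of Partial Credit Models (PCMs) describes a population of $C$ hidden classes, in which each class has its own item parameters and each user has her own ability. Such mixtures have been fitted by EM for over thirty years without finite-sample guarantees. We determine when, and how accurately, they can be learned with no model for the abilities. If each user answers $d\le 4C-3$ items, then in the worst case no number of users suffices. If $d\ge 4C-2$, a spectral algorithm recovers the parameters of all $m$ items in all classes from $n$ users, with squared entrywise error of order
$$\frac{m\log m}{nd}\Big(1+\frac1{d\Delta^2}\Big)^{C-1},$$
where $\Delta$ is the separation between classes. This holds once $m$ and $nd/(m\log m)$ exceed a fixed power of $1/\Delta$, and in that range we prove a matching lower bound. The algorithm never classifies a user. It replaces posterior probabilities by signed weights that cancel the other classes at every ability.

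## 1. Introduction

The Partial Credit Model (Andrich, 1978; Masters, 1982) extends the Rasch model to ordered responses $X_{li}\in\{0,\dots,K\}$, such as test scores and product ratings. Its mixture version (Rost, 1990; 1991) is a standard tool for finding groups of people who respond to the same items in different ways. User $l$ has a hidden class $z_l\in[C]$ and an ability $\theta_l\in\mathbb R$. She answers items independently, with
$$p_{li}(x):=\Pr(X_{li}=x)\ \propto\ \exp\Big(x\theta_l-\sum_{k=1}^{x}\beta^*_{z_l,(i,k)}\Big).\tag{1}$$
The goal is to estimate the item parameters $\beta_1^*,\dots,\beta_C^*$.

For one class, Nguyen & Zhang (2024) gave a fast spectral estimator that attains the optimal rate and needs no ability distribution. For mixtures they proposed a Spectral-EM algorithm. It assumes Gaussian abilities, starts by clustering the users, and has no error guarantee. This leaves open whether a mixture can be learned as a single PCM can: quickly, optimally and without a prior.

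There are two obstacles. A user who gives a few responses cannot be classified reliably. Also, each class is itself a mixture of arbitrarily many product distributions, so the moment tensors need not have rank $C$.

**Our Contribution.** We answer the question for every fixed $C$ and $K$.

- We show that $4C-2$ responses per user are necessary and sufficient (Theorems 4.1 and 4.3). This is exactly twice the classical threshold for mixtures without abilities.
- We find the minimax error jointly in $n,m,d$ and $\Delta$ (Theorems 4.1 and 4.2). Hidden labels multiply the squared error by $(1+1/(d\Delta^2))^{C-1}$. From the threshold on, unknown abilities cost only a constant factor.
- We attain this error with one sparse eigenvector computation and, for fixed $\Delta$, a linear number of further operations. No warm start, genericity or linear independence of the classes is assumed.

We also give a checkable condition for exact identifiability on a fixed test (Proposition 4.4).

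**Related Works.** Rasch mixtures are commonly fitted by EM on the conditional likelihood (Rost, 1990; Frick et al., 2012). Wallin & Huang (2026) review their use in detecting differential item functioning. We know of no earlier finite-sample guarantee for them. For one class, the analysis of Nguyen & Zhang (2024) requires each pair of items to share of order $\log m$ users. Yang & Ma (2024) removed this requirement in the Rasch model by pairing each user's responses disjointly. We use their pairing, together with the detailed balance identity and the weighted Markov chain of Nguyen & Zhang.

Without abilities, the threshold $2C-1$ goes back to binomial mixtures (Teicher, 1963). Rabani et al. (2014) attain it for mixtures of distributions on a large alphabet, using spectral dimension reduction followed by a method of moments. Our initialization has the same outline. Gordon et al. (2023) attain it for product distributions with separated coordinates, and Jain & Oh (2014) treat linearly independent components. Lyu et al. (2024) allow a multiplicative effect for each user, which preserves low rank, and work in a regime where all users can be clustered. These results rest on a rank-$C$ structure that (1) lacks.

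Cancelling components by a product of polynomials is the idea behind Prony's method. Arranging for pilot errors to enter only at second order is Neyman orthogonality (Chernozhukov et al., 2018). Our lower bounds use moment matching, as in Wu & Yang (2020).

## 2. Model Description

Each of $n$ users answers an independent, uniformly random set of $d$ of the $m$ items. Let $\nu=nd/m$ be the mean number of responses per item. A *step* is a pair $s=(i,k)\in[m]\times[K]$, and there are $M=mK$ steps. For $v\in\mathbb R^M$, let $\|v\|=(M^{-1}\sum_s v_s^2)^{1/2}$, and let $\Pi v$ be $v$ minus its mean.

Fix $B>0$ and $0<w\le 1/(2C)$. Call a user *regular* if $|\theta_l|\le B$. For $0<\Delta\le 1/2$, let $\mathcal P(\Delta)$ be the set of parameters such that

1. $\beta_c^*\in[-B,B]^M$ for every $c$;
2. every class has at least $wn$ regular users;
3. $\|\Pi(\beta_c^*-\beta_{c'}^*)\|\ge\Delta$ whenever $c\ne c'$.

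Classes and abilities are otherwise arbitrary fixed values. Random abilities, Gaussian or not, are covered by conditioning.

Adding a constant to $\beta_c^*$ and to all abilities in class $c$ leaves (1) unchanged. We therefore measure the error by
$$\mathrm{err}_\infty=\min_{\pi}\max_c\|\Pi(\hat\beta_{\pi(c)}-\beta_c^*)\|_\infty,$$
where $\pi$ ranges over permutations. We define $\mathrm{err}_2$ in the same way with $\|\cdot\|$. Put
$$V=1+\frac1{d\Delta^2},\qquad \sigma=\sqrt{\frac{\log m}{\nu}}.$$
All constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $(C,K,B,w)$. The algorithm is given these four numbers and $\Delta$.

## 3. Algorithm

Order each user's items at random, attach an independent uniform level in $[K]$ to each, and pair consecutive items. Each pair of steps $s=(i,k)$, $s'=(j,k')$, with its two responses, is a *probe*. For a probe and a number $b$, define
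$$Y_{ss'}=\mathbb I\{X_{li}=k,\ X_{lj}=k'-1\},\qquad \phi(b)=Y_{s's}-e^bY_{ss'}.$$

Algorithm 1 improves a pilot estimate. It makes one update of the balance equations of a weighted Markov chain on the steps.

**Algorithm 1 Signed Spectral Update**

*Input:* a batch of users, centered pilots $\beta_1,\dots,\beta_C$, and a function $g$.

1. Let $r=\min\{\lfloor d/(4C-2)\rfloor,\lceil\Delta^{-2}\rceil\}$. From each user's probes form $J=\lfloor d/((4C-2)r)\rfloor$ *blocks*, each consisting of $2C-1$ groups of $r$ probes. The last group of a block is its *target*.
2. For each class $c$, do the following.
   - In each block, assign two non-target groups to every $c'\ne c$. With $D=\beta_c-\beta_{c'}$, let $\bar Z_{cc'}$ and $\bar Z'_{cc'}$ be the averages over these two groups of
   $$Z_{cc'}=\frac{D_s-D_{s'}}{\|D\|^2}\,\phi(\beta_{c's}-\beta_{c's'}).$$
   - Give the block the weight $W_c=\prod_{c'\ne c}\bar Z_{cc'}\,g(\bar Z'_{cc'})$.
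   - For each $s$, summing over all target probes whose first step is $s$, set
   $$\beta^+_{cs}=\log\frac{\sum W_c\,e^{\beta_{cs'}}Y_{s's}}{\sum W_c\,Y_{ss'}}.$$

*Output:* $\Pi\beta_1^+,\dots,\Pi\beta_C^+$.

Algorithm 2 supplies the first pilot. It pools items that have similar parameters in every class, and then solves a small moment problem. It has an accuracy parameter $\eta$, with $1/\eta$ an integer. Set
$$\mathcal N(x)=\lceil A_0x^{-CK}\rceil,\qquad \alpha=\eta^2/\mathcal N(\eta/3),\qquad \delta=\eta\sqrt\alpha,\qquad \rho=2\mathcal N(\delta).$$

**Algorithm 2 Spectral Initialization**

*Input:* a batch of $n_0$ users.

1. Let $\hat G_{ij}$ be the number of probes on items $\{i,j\}$ whose two responses are equal, multiplied by $m(m-1)/(2n_0\lfloor d/2\rfloor)$. Form $H$ by keeping the positive eigenvalues among the $\rho$ largest eigenvalues of $\hat G$. Embed item $i$ as the row $\hat y_i$ of $H^{1/2}$.
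2. Draw $\lceil 12\alpha^{-1}\log m\rceil$ independent uniform items. For each in turn, if at least $\alpha m$ unpooled items lie within Euclidean distance $\eta$ of it, make these items a new *pool*.
3. A *cell* is a set $I\times\{k\}$ with $I$ a pool. A *factor* is a triple $f=(S,S',b)$ of two cells and a number $b\in\eta\mathbb Z\cap[-2B-1,2B+1]$. Its value on a probe is
$$\psi_f=\frac{M^2}{|S||S'|}\,\mathbb I\{s\in S,\ s'\in S'\}\,\phi(b).$$
4. Let $F,F'$ range over $(C-1)$-tuples of factors. Evaluate the $2C-1$ factors $(F,f,F')$ on a user's first $2C-1$ probes, one on each, and multiply. Let $\Psi(F,f,F')$ be the average over users. Put $\Lambda(F,f)=\max_{F'}|\Psi(F,f,F')|$.
5. Fix a cell $S_0$ and let $f_0=(S_0,S_0,1)$. For each $F$ and each cell $S$, let $b_F(S)$ minimize $\Lambda(F,(S,S_0,b))$. *Accept* $F$ if all these minima are at most $\eta^{1/2}$ and $\Lambda(F,f_0)\ge\eta^{1/4}$. Regard $b_F$ as a vector that is constant on cells and zero elsewhere.

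*Output:* a maximal set of accepted vectors $\Pi b_F$ at mutual $\|\cdot\|$-distance at least $\Delta/2$.

**Algorithm 3 The Full Algorithm**

1. Let $T=2+\lceil(4/\gamma)\log(1/\sigma)\rceil$. Split the users at random into batches $U_0,\dots,U_T$, where for $t\ge1$
$$n_t=|U_t|=\big\lfloor\tfrac12(1-e^{-\gamma/8})\,e^{-\gamma(T-t)/8}\,n\big\rfloor.$$
2. Run Algorithm 2 on $U_0$.
3. Apply Algorithm 1 successively to $U_1,\dots,U_{T-1}$, with $g_1(y)=y$.
4. Apply it to $U_T$ with $g_2(y)=1/(1+y^2/V)$, and return the result.

The constants $A_0$ and $\gamma$, and the value of $\eta$, which is polynomial in $\Delta$, are fixed in Appendix A. If an operation is undefined, the algorithm returns zero.

## 4. Analysis

We first explain the construction and then state the guarantees.

**Cancelling the Other Classes.** By (1), $p_{li}(k)/p_{li}(k-1)=e^{\theta_l-\beta^*_{z_ls}}$ for $s=(i,k)$. Hence, for a user of class $c$,
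$$\mathbb E[\phi(b)\mid s,s']=h_{l,ss'}\big(e^{\beta^*_{cs}-\beta^*_{cs'}}-e^b\big),\qquad h_{l,ss'}:=p_{li}(k)\,p_{lj}(k'-1).\tag{2}$$
The ability affects the size of this mean but not its sign. With exact pilots, $Z_{cc'}$ has mean zero in class $c'$ and positive mean in class $c$. The weight $W_c$ therefore removes every other class in expectation, and the target probes obey the detailed balance equations of class $c$.

**Why Each Class Is Cancelled Twice.** If the pilots have error $\epsilon$, a single factor leaves a bias of order $\epsilon$, and the iteration need not contract. With $g_1$, two factors vanish on each unwanted class, and the bias is of order $\epsilon^2$. This takes $2(C-1)$ probes, and the target takes one more. The total is $4C-2$ responses.

**The Final Estimate.** Double cancellation can inflate the variance. By round $T$, however, the pilot error is mostly noise that averages out across items, so single cancellation suffices. The last round uses the spare probes, through $g_2$, to damp large weights.

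**Theorem 4.1.** *There is a constant $A$ with the following property. Suppose that*
$$4C-2\le d\le m,\qquad m\ge\Delta^{-A},\qquad \nu\ge\Delta^{-A}\log m.\tag{3}$$
*For every parameter in $\mathcal P(\Delta)$, there is an event $\mathcal E$ of probability at least $1-m^{-10}$ on which Algorithm 3 satisfies*
$$\mathrm{err}_\infty^2\le A\,V^{C-1}\frac{\log m}{\nu}.$$
*If also $\nu\ge\Delta^{-A}\log^2m$, then $\mathbb E[\mathrm{err}_2^2\,\mathbb I_{\mathcal E}]\le A\,V^{C-1}/\nu$. The algorithm computes at most $\Delta^{-A}$ leading eigenpairs of one matrix with at most $nd$ nonzero entries, and uses at most $\Delta^{-A}nd$ further arithmetic operations.*

Both error bounds are optimal, including the exponent of $V$.

**Theorem 4.2.** *There are constants $a,A>0$ such that, if (3) holds and $\Delta\le a$, every estimator satisfies*
$$\sup_{\mathcal P(\Delta)}\Pr\Big(\mathrm{err}_\infty^2\ge aV^{C-1}\frac{\log m}{\nu}\Big)\ge\frac12,\qquad \sup_{\mathcal P(\Delta)}\Pr\Big(\mathrm{err}_2^2\ge \frac{aV^{C-1}}{\nu}\Big)\ge\frac12.$$
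*This remains true if all abilities are known to be zero.*

**The Number of Responses per User.** With one response fewer, the minimax error does not tend to zero at all.

**Theorem 4.3.** *For every $C,K\ge1$ there are constants $a,A>0$ such that, if $d\le4C-3$, $m\ge\max\{2,d\}$, $n\ge A$ and $\Delta\le a$, every estimator satisfies*
$$\sup_{\mathcal P(\Delta)}\Pr(\mathrm{err}_2\ge a)\ge1/3.$$

The proof constructs two mixtures that have no class in common but have the same law on every set of $4C-3$ items.

Exact identification does not need a large item bank. Let $\mathrm{ham}(\beta,\beta')$ be the smallest number of items on which $\beta$ differs from a shift of $\beta'$.

**Proposition 4.4.** *Let $m\ge4C-2$. Draw users from $C$ classes with positive weights and arbitrary ability distributions, and suppose that $\mathrm{ham}(\beta_c^*,\beta_{c'}^*)\ge8C-7$ for $c\neq c'$. Any mixture of at most $C$ PCMs with the same law on every set of $4C-2$ items has the same item parameters, up to relabeling and shifts.*

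**Top-$L$ Ranking Guarantee.** Following Nguyen & Zhang (2024), rank the items in class $c$ by $-\sum_k\beta^*_{c,(i,k)}$. Suppose that in each class the $L$-th and $(L+1)$-th scores differ by at least $\Delta_L$. All $C$ top-$L$ sets are recovered when $2K\,\mathrm{err}_\infty<\Delta_L$. Under (3), it therefore suffices that $\nu>4AK^2V^{C-1}\log m/\Delta_L^2$.

## 5. Algorithmic Extension

**Independent Sampling.** Suppose that each response is observed independently with probability $p\ge1/m$. Put $d=\max\{4C-2,\lfloor mp\rfloor\}$. Keep the users with at least $d$ responses, and retain $d$ of their responses at random.

Each user is kept with probability bounded below by a constant. This follows from the binomial median when $d=\lfloor mp\rfloor$, and from comparison with $\mathrm{Bin}(m,1/m)$ otherwise. So, except with probability exponentially small in $n$, each class keeps a constant fraction of its regular users. Theorem 4.1 then applies conditionally, with a smaller $w$, with $\nu\asymp np$, and with $V\asymp1+1/(mp\Delta^2)$.

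For fixed $\Delta$ and large $m$, the mixture is thus learned at the single-model entrywise rate $\sqrt{\log m/(np)}$ once $np$ exceeds a constant multiple of $\log m$.

**An Unknown Number of Classes.** If only a bound $\bar C\ge C$ is known and $d\ge4\bar C-2$, run Algorithm 2 with $\bar C$. The proof of Lemma A.3 applies after padding the tuples $F_c$ with copies of $f_0$. The algorithm therefore returns exactly $C$ pilots, with constants that now depend on $\bar C$.

## 6. Conclusion

Mixtures of PCMs can be learned quickly, at the minimax rate and without an ability distribution, exactly when each user gives at least $4C-2$ responses. The threshold concerns the worst case, and particular mixtures may need fewer responses. The exponent $A$ in (3) is large and has not been optimized, and we make no claim about performance at practical sample sizes. The minimax error outside the range (3) remains open.

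## A. Proof

### A.1. Preliminaries

We write $O^*(x)$ for a quantity bounded in absolute value by $\Delta^{-A'}x$, for some constant $A'$. Since $\Delta\le1/2$, this absorbs constant factors. A batch $U$ is *balanced* if it has at least $w|U|/2$ regular users from each class. Note that $0<h_{l,ss'}\le1$ always, that $h_{l,ss'}\gtrsim1$ for regular users, and that $n\ge\nu$.

We use the inequalities of Hoeffding, Bernstein and Azuma, and the following three facts.

- *Matrix Bernstein* (Tropp, 2012). If $Q_l$ are independent centered symmetric $m\times m$ matrices with $\|Q_l\|_{\rm op}\le2$ and $\|\sum\mathbb EQ_l^2\|_{\rm op}\le v$, then $\Pr(\|\sum Q_l\|_{\rm op}\ge t)\le2m\,e^{-t^2/(2v+4t/3)}$.
- *Powers & Størmer* (1970). For positive semidefinite $H,G$, we have $\|H^{1/2}-G^{1/2}\|_F^2\le\|H-G\|_*$, where $\|\cdot\|_*$ is the nuclear norm.
- *Fano.* If $N$ laws each have KL divergence at most $\kappa$ from a common law, every test among them has average error probability at least $1-(\kappa+\log2)/\log N$.

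In the *ideal model*, a user's steps are independent and uniform, and each draw receives a fresh response even if its item is repeated. We write $\mathbb E_0$ for expectation in this model. Its probes are independent, and (2) holds for all $s,s'$.

**Lemma A.1.** *Let $\Phi$ depend on $q$ steps of one user and their responses, where $q^2\le m$. Let $\bar\Phi$ be its ideal conditional mean given the steps. Then*
$$|\mathbb E\Phi-\mathbb E_0\Phi|\le q\,(\mathbb E_0\bar\Phi^2/m)^{1/2},$$
*and $\mathbb E\Phi\le2\mathbb E_0\Phi$ if $\Phi\ge0$. Both statements also hold conditionally on one step.*

*Proof.* The true law is the ideal law conditioned on no item being repeated. A repeat has probability $\pi\le q^2/(2m)\le 1/2$, whether or not one step is fixed. The density of the true law is therefore a function of the steps that is at most $2$ and has variance $\pi/(1-\pi)\le q^2/m$. Apply Cauchy–Schwarz. ∎

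### A.2. Overview of Upper Bound Proofs

Section A.3 shows that the initial error can be made smaller than any fixed power of $\Delta$. Section A.4 expands the error of one update into a linear term, fresh noise and a remainder. Section A.5 iterates this expansion. The constants of Section A.4 do not depend on $\eta$. We fix them first, then $\eta$, and finally $A$.

### A.3. Guarantee for the Initial Estimate

In this section the batch is balanced, $n_0\ge n/2$, and $\eta$ is at most a sufficiently high constant power of $\Delta$. Both $m$ and $1/\sigma$ exceed a sufficiently high constant power of $1/\eta$. Let $\bar\beta_{cS}$ be the average of $\beta_c^*$ over the cell $S$.

**Lemma A.2.** *With probability $1-O(m^{-11})$, at most $91\eta^2m$ items are unpooled, and every cell $S$ and class $c$ satisfy*
$$|S|^{-1}\sum_{s\in S}(\beta_{cs}^*-\bar\beta_{cS})^2\lesssim\eta^2.$$

*Proof.* **The population embedding.** Let $G_{ij}=n_0^{-1}\sum_l\langle p_{li},p_{lj}\rangle$. This is a Gram matrix. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and the rows of $G^{1/2}$ by $y_i$. Then
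$$\|y_i-y_j\|_2^2=\frac1{n_0}\sum_l\|p_{li}-p_{lj}\|_2^2\asymp\max_{c,k}|\beta^*_{c,(i,k)}-\beta^*_{c,(j,k)}|^2.\tag{4}$$
The upper bound holds because (1) is Lipschitz in the item parameters, uniformly in $\theta_l$. For the lower bound, use balance and the formula $\beta^*_{z_l,(i,k)}=\theta_l+\log p_{li}(k-1)-\log p_{li}(k)$. The probabilities in it are bounded below for regular users.

By (4) we can fix $A_0$ so that, for every $x\le1$, the items split into at most $\mathcal N(x)$ sets of $y$-diameter at most $x$. Take $x=\delta$ and replace each row of $G^{1/2}$ by a representative of its set. The resulting matrix has rank at most $\rho/2$, so the Eckart–Young theorem gives
$$\sum_{j>\rho/2}\lambda_j\le m\delta^2,\qquad\text{and hence}\qquad \lambda_{\rho+1}\le2m\delta^2/\rho.$$

**The empirical embedding.** We have $\mathbb E\hat G=G-\mathrm{diag}(G)$. Before scaling, each user contributes the adjacency matrix of a matching. This matrix has norm at most $1$, and its square has expectation at most $(d/m)I$. Matrix Bernstein gives
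$$\|\hat G-G\|_{\rm op}\lesssim m\sigma+1$$
with probability at least $1-m^{-11}$.

Let $G_\rho$ be the rank-$\rho$ truncation of $G$. By Weyl's inequality, $\|H-\hat G\|_{\rm op}\le\lambda_{\rho+1}+\|\hat G-G\|_{\rm op}$. Thus $\|H-G_\rho\|_{\rm op}$ is at most twice this bound. Since $H-G_\rho$ has rank at most $2\rho$,
$$\sum_i\|\hat y_i-y_i\|_2^2\le\|H-G\|_*\le4\rho\big(\lambda_{\rho+1}+\|\hat G-G\|_{\rm op}\big)+m\delta^2\le10m\delta^2.\tag{5}$$

**The pools.** A pool has at least $\alpha m$ items. By (5), the root mean square distance of its points $y_i$ from the center of its ball is at most $\eta+\sqrt{10\delta^2/\alpha}\le5\eta$. With (4), this proves the claim about cells.

Call item $i$ *good* if $\|\hat y_i-y_i\|_2\le\eta/3$. By (5), at most $90\alpha m$ items are not good. Split the items into at most $\mathcal N(\eta/3)\le m$ sets of $y$-diameter at most $\eta/3$. With probability at least $1-m^{-11}$, Step 2 draws a good item from every set that has at least $\alpha m$ good items.

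Good items of one set are within $\hat y$-distance $\eta$ of each other. So each set ends with fewer than $\alpha m$ unpooled good items. The number of unpooled items is therefore at most $(\mathcal N(\eta/3)+90)\alpha m\le91\eta^2m$. ∎

**Lemma A.3.** *With probability $1-O(m^{-11})$, Algorithm 2 returns exactly $C$ vectors. Their entries are bounded by $4B+2$, and after relabeling*
$$\max_c\|\beta_c-\Pi\beta_c^*\|\lesssim\eta^{1/4}\Delta^{1-C}.$$

*Proof.* **Concentration.** The cells depend on the same batch as $\Psi$, so we bound the deviations uniformly over all possible cells. Let $\mathcal F$ be the set of triples $(S,S',b)$ with $b$ on the grid and $S,S'$ arbitrary sets of at least $\alpha m$ steps. For $f\in\mathcal F$, $|\psi_f|$ is bounded by a power of $1/\eta$.

For $t\in\{0,\dots,m\}$, let $\mathcal F_t\subset\mathcal F$ denote any fixed subfamily with $\log|\mathcal F_t|\lesssim t+\log m$. Hoeffding's inequality and a union bound show that, with probability at least $1-m^{-11}$, all tuples from $\mathcal F_t$ satisfy
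$$|\Psi-\mathbb E\Psi|\le\eta^{-O(1)}\sqrt{(t+\log m)/n_0}.$$
Taking all of $\mathcal F$ gives $t=m$, which is too large when $d$ is large. We therefore **run Steps 1–2 of Algorithm 2 on one random half of its batch and Steps 3–5 on the other half**, and this is how Algorithm 2 is to be executed throughout.

By Hoeffding's inequality, with probability $1-O(m^{-11})$ each half has at least a fraction $w/4$ of regular users from every class. Lemma A.2 applies to the first half with changed constants. Conditionally on that half, the factors form a fixed family of size polynomial in $1/\eta$, so we may take $t=0$. Together with Lemma A.1, this shows that every $\Psi(F,f,F')$ is within $\eta$ of its ideal mean.

**The ideal moments.** For $f=(S,S',b)$ put $x_c(f)=\bar\beta_{cS}-\bar\beta_{cS'}-b$. Let $x_c(F)$ be the product of $x_c$ over the entries of $F$. By (2), Lemma A.2 and the mean value theorem, a user of class $c$ satisfies
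$$\mathbb E_0\psi_f=\kappa_{lf}\,x_c(f)+O(\eta).$$
Here $0\le\kappa_{lf}\lesssim1$, and $\kappa_{lf}\gtrsim1$ if the user is regular. Multiplying over probes and averaging over users gives
$$\Psi(F,f,F')=\sum_c\kappa_c(F,f,F')\,x_c(F)x_c(f)x_c(F')+O(\eta),\qquad \kappa_c\asymp1.\tag{6}$$

**Isolating a class.** Fix $c\ne c'$. There are cells $S,S'$ on which the averages of $\beta_c^*-\beta_{c'}^*$ differ by at least $\Delta/2$. Otherwise Lemma A.2 would put this vector within $\Delta/2+O(\eta)<\Delta$ of a constant. Take the grid point $b$ nearest to $\bar\beta_{c'S}-\bar\beta_{c'S'}$. The resulting factor has $|x_{c'}|\le\eta$ and $|x_c|\ge\Delta/4$.

Collecting one such factor for each $c'\neq c$ gives a tuple $F_c$ with
$$|x_c(F_c)|\gtrsim\Delta^{C-1},\qquad x_{c'}(F_c)=O(\eta)\quad(c'\ne c).$$
Let $\Lambda^*(F,f)=\max_c|x_c(F)x_c(f)|$. From (6), using $F'=F_c$ for the second inequality,
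$$\Lambda\lesssim\Lambda^*+\eta,\qquad \Delta^{C-1}\Lambda^*\lesssim\Lambda+\eta.\tag{7}$$

**The accepted tuples.** Each $F_c$ is accepted. Indeed, the grid point $b$ nearest to $\bar\beta_{cS}-\bar\beta_{cS_0}$ gives $\Lambda(F_c,(S,S_0,b))=O(\eta)\le\eta^{1/2}$. Also $x_c(f_0)=-1$, so $\Lambda(F_c,f_0)+\eta\gtrsim\Delta^{2C-2}$, which implies $\Lambda(F_c,f_0)\ge\eta^{1/4}$.

Conversely, let $F$ be accepted and let $c$ maximize $|x_c(F)|$. The first inequality in (7), at $f_0$, gives $|x_c(F)|\gtrsim\eta^{1/4}$. The second then gives
$$|b_F(S)-(\bar\beta_{cS}-\bar\beta_{cS_0})|\lesssim\eta^{1/4}\Delta^{1-C}\quad\text{for every cell }S.$$
By Lemma A.2, the same bound holds for $\|\Pi b_F-\Pi\beta_c^*\|$, and it is less than $\Delta/4$. For $F=F_c$ the maximizing class is $c$. Thus every accepted vector is close to a class, and every class is represented. A maximal $\Delta/2$-separated subset contains exactly one vector per class. ∎

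### A.4. Guarantee for One Update

Consider a balanced batch of $n'$ users, and fixed centered pilots with entries bounded by $4B+2$. Put $\beta_c^\circ=\Pi\beta_c^*$, $e_c=\beta_c-\beta_c^\circ$ and $\epsilon=\max_c\|e_c\|$. Stack the errors into $e\in\mathbb R^{CM}$, on which $\Pi$ acts class by class. For $L\ge\log m$, let $\tau=\sqrt{Lm/(n'd)}$.

**Lemma A.4.** *There are constants $A_1$ and $\gamma\in(0,1)$ such that the following holds for $g\in\{g_1,g_2\}$. If $\epsilon+\tau+m^{-1/2}\le\Delta^{A_1}$, then with probability $1-O(me^{-13L})$ the error of the output of Algorithm 1 is, entrywise,*
$$e^+=\Pi(\mathsf Pe+\xi)+O^*\big((\epsilon+\tau)(\epsilon+\tau+m^{-1/2})\big),\tag{8}$$
*where $\mathsf P$ and $\xi$ have these properties.*

*(a) The matrix $\mathsf P$ depends on neither the pilots nor the probes, and its entries are $O^*(1/m)$. For $g_1$ it is block diagonal, and each block is a stochastic matrix with entries at least $\gamma/M$.*

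*(b) We have $\|\xi\|_\infty=O^*(\tau)$. For any one $CM\times CM$ matrix $\mathsf P'$ fixed in advance with entries $O^*(1/m)$, we also have $\|\mathsf P'\xi\|_\infty=O^*(\tau/\sqrt m)$.*

*(c) For $g_2$, we have $\|\xi\|_\infty\lesssim V^{(C-1)/2}\tau$ and, unconditionally, $\mathbb E\xi_{cs}^2\lesssim V^{C-1}m/(n'd)$.*

*Proof.* Fix $c$. There are $N=n'Jr\asymp n'd$ target probes, and a block has $q=(4C-2)r=O^*(1)$ steps. Summing over target probes with first step $s$, define
$$\Omega_s=\frac MN\sum W_cY_{ss'},\qquad R_s=\frac MN\sum W_cQ,\qquad Q=e^{\beta_{cs'}-\beta^\circ_{cs}}Y_{s's}-Y_{ss'}.$$
Then
$$\beta^+_{cs}-\beta^\circ_{cs}=\log(1+R_s/\Omega_s).\tag{9}$$
Moreover $\mathbb ER_s$ is the average over users of $\mathbb E[W_cQ\mid s]$, and similarly for $\Omega_s$.

**The factors of the weight.** For user $l$, let $\mu_{lc'}=\mathbb E_0Z_{cc'}$ and $\mu'_{lc'}=\mathbb E_0g(\bar Z'_{cc'})$. Then
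$$\bar W_l:=\mathbb E_0W_c=\prod_{c'\ne c}\mu_{lc'}\mu'_{lc'}.$$
A superscript $\circ$ will denote the value at $e=0$.

Let $a_{ss'}=(D_s-D_{s'})/\|D\|^2$. Since $\|D\|\ge\Delta/2$, we have $a_{ss'}=O^*(1)$, and $a_{ss'}-a^\circ_{ss'}$ has root mean square $O^*(\epsilon)$. Hence $Z_{cc'}=O^*(1)$ and $\mathbb E_0|Z_{cc'}-Z^\circ_{cc'}|=O^*(\epsilon)$. Both choices of $g$ are 1-Lipschitz, so $\mu_{lc'}$ and $\mu'_{lc'}$ are within $O^*(\epsilon)$ of their values at $e=0$.

Since $D$ is centered, $\mathbb E_0a_{ss'}^2=2/\|D\|^2$. Since also $r\gtrsim\min\{d,\Delta^{-2}\}$, every user satisfies
$$\mathrm{Var}_0(\bar Z_{cc'})\lesssim\frac1{r\Delta^2}\lesssim V.\tag{10}$$

Suppose that $z_l=c$. By (2) and the mean value theorem,
$$\mu^\circ_{lc'}\asymp\mathbb E_0\big[h_{l,ss'}(D^\circ_s-D^\circ_{s'})^2\big]/\|D^\circ\|^2.$$
This is nonnegative and $O(1)$, and it is $\gtrsim1$ for regular users. For $g_2$, Jensen's inequality and (10) give
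$$1\ge\mu'^\circ_{lc'}\ge\big(1+\mathbb E_0(\bar Z^\circ_{cc'})^2/V\big)^{-1}\gtrsim1.$$
So for either $g$ we have $0\le\bar W_l^\circ\lesssim1$, with $\bar W_l^\circ\gtrsim1$ for regular users of class $c$.

Suppose that $z_l=c'\ne c$. By (2),
$$\mu_{lc'}=\mathbb E_0\Big[a_{ss'}h_{l,ss'}\,e^{\beta^\circ_{c's}-\beta^\circ_{c's'}}\big(1-\exp(e_{c's}-e_{c's'})\big)\Big]=\mathcal L_l(e_{c'})+O^*(\epsilon^2).\tag{11}$$
The linear form $\mathcal L_l$ is obtained by linearizing the last exponential and replacing $a$ by $a^\circ$. The remainder is bounded by Taylor's theorem and Cauchy–Schwarz. The coefficients of $\mathcal L_l$ are $O^*(1/m)$ and do not depend on the pilots. In particular, $\bar W_l^\circ=0$.

**The means.** By balance,
$$\Omega_s^\circ:=\frac1{n'M}\sum_l\sum_{s'}\bar W_l^\circ h_{l,ss'}\asymp1.$$
The preceding bounds and Lemma A.1 give $\mathbb E\Omega_s=\Omega_s^\circ+O^*(\epsilon+m^{-1/2})$.

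If $z_l=c$, then $\mathbb E_0[Q\mid s,s']=h_{l,ss'}(\exp(e_{cs'})-1)$. Therefore
$$\mathbb E_0[W_cQ\mid s]=\frac{\bar W_l^\circ}M\sum_{s'}h_{l,ss'}e_{cs'}+O^*(\epsilon^2).\tag{12}$$

If $z_l=c'\ne c$, then $\mathbb E_0[W_cQ\mid s]$ is $\mu_{lc'}$ times a product of factors. Each of these is $O^*(1)$ and within $O^*(\epsilon)$ of its value at $e=0$. By (11), the expectation is a pilot-free $O^*(1)$ multiple of $\mathcal L_l(e_{c'})$, plus $O^*(\epsilon^2)$. For $g_1$ this multiple is zero, because it contains $\mu'^\circ_{lc'}=\mu^\circ_{lc'}=0$.

We now pass to the true model. The conditional mean of $W_cQ$ given the steps factorizes over groups. One factor has root mean square $O^*(\epsilon)$, even with $s$ fixed. It is the conditional mean of $Q$ if $z_l=c$, and that of $\bar Z_{cz_l}$ otherwise. The other factors are $O^*(1)$. Lemma A.1 therefore costs only $O^*(\epsilon/\sqrt m)$.

Define $\mathsf P$ by averaging the linear terms over users and dividing by $\Omega_s^\circ$. We obtain
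$$\mathbb ER_s=\Omega_s^\circ\,(\mathsf Pe)_{cs}+O^*(\epsilon^2+\epsilon/\sqrt m).\tag{13}$$
For $g_1$ only (12) contributes, so $\mathsf P_{cs,cs'}=\sum_l\bar W_l^\circ h_{l,ss'}/(n'M\Omega_s^\circ)$. These entries sum to one over $s'$ and are $\gtrsim1/M$. This defines $\gamma$ and proves (a).

**The fluctuations.** Put $\xi_{cs}=(R_s-\mathbb ER_s)/\Omega_s^\circ$. A user has at most one target probe with first step $s$, and has one with probability $Jr/M$. Thus $R_s$ and $\Omega_s$ are sums of independent terms of size $O^*(M/N)$. Their variances are $\lesssim vM/N$, where $v=\max_l\mathbb E[W_c^2\mid s]=O^*(1)$.

By Bernstein's inequality, with probability $1-O(me^{-13L})$ all their deviations are $O(\tau\sqrt v)+O^*(\tau^2)$. This proves the first part of (b). It also gives
$$R_s=O^*(\epsilon+\tau),\qquad \Omega_s=\Omega_s^\circ+O^*(\epsilon+\tau+m^{-1/2}).$$
For large $A_1$ we may expand (9). Using (13) and centering gives (8).

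An entry of $\mathsf P'\xi$ is a centered sum, over at most $N$ blocks, of terms of size $O^*(1/N)$. Reveal the blocks one at a time. Two values of the current block leave sets of unused items that differ in at most $q$ elements. A bijection between these sets that fixes their common elements couples the user's later blocks so that at most $q$ of them differ.

The increments of the Doob martingale are therefore $O^*(1/N)$. Azuma's inequality and a union bound show that all entries are $O^*(\sqrt{L/N})=O^*(\tau/\sqrt m)$, with the required probability. This completes (b).

Finally, for all real $x,y$,
$$x^2g_2(y)^2\le2(x-y)^2+2y^2g_2(y)^2\le2(x-y)^2+V.$$
In the ideal model $\bar Z_{cc'}$ and $\bar Z'_{cc'}$ are independent and identically distributed. For $g_2$, Lemma A.1 and (10) therefore give
$$v\le2\max_l\prod_{c'\ne c}\big(4\,\mathrm{Var}_0(\bar Z_{cc'})+V\big)\lesssim V^{C-1}.$$
Since $O^*(\tau^2)\le\tau$ for large $A_1$, this proves (c). ∎

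### A.5. Final Error Bound

*Proof of Theorem 4.1.* For round $t$, take $L_t=e^{\gamma(T-t)/8}\log m$ and $\tau_t=\sqrt{L_tm/(n_td)}$. The $\tau_t$ decrease with $t$, and the choice of $T$ gives
$$\tau_t\asymp\sigma e^{\gamma(T-t)/8}\lesssim\sqrt\sigma,\qquad e^{-\gamma(T-2)/2}\le\sigma^2,\qquad \sum_tme^{-13L_t}\lesssim m^{-12}.$$
We have $n_0\ge n/2$ and $n_t\ge L_t/\tau_t^2$. By Hoeffding's inequality for sampling without replacement, all batches are balanced with probability $1-O(m^{-12})$.

Condition on such a split. The matrices $\mathsf P_t$ of Lemma A.4 are now fixed, and the pilot of round $t$ is independent of the data in $U_t$. We apply the lemma in each round, with $\mathsf P'=\mathsf P_{t+1}\Pi$ for $t<T$. Its hypotheses are checked by the induction below.

Let $e_t$ be the error of the pilot of round $t$, and let $\epsilon_t=\max_c\|e_{t,c}\|$. For $t\ge2$, write
$$e_t=v_t+\Pi\xi_{t-1},\qquad u_t=\max_c\Big(\max_sv_{t,cs}-\min_sv_{t,cs}\Big).$$
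Since $v_t$ is centered, $\|v_t\|_\infty\le u_t$. By (8), $u_2=O^*(\epsilon_1+\tau_1)$.

A stochastic matrix with entries at least $\gamma/M$ shrinks the range of a vector by the factor $1-\gamma$. Part (b) of the lemma gives $\|\mathsf P_t\Pi\xi_{t-1}\|_\infty=O^*(\tau_{t-1}/\sqrt m)$ and $\epsilon_t\le u_t+O^*(\tau_{t-1})$. Hence there is a $\Gamma=O^*(1)$ such that, for $2\le t<T$,
$$u_{t+1}\le(1-\gamma)u_t+\Gamma u_t(u_t+m^{-1/2})+\Gamma\tau_{t-1}(\tau_{t-1}+m^{-1/2}).\tag{14}$$

Let $\bar u=\min\{\gamma/(4\Gamma),\Delta^{A_1}/4\}$. Using Lemma A.3, choose $\eta$ polynomially small in $\Delta$, and then $A$ large, so that

- Lemma A.4 applies in the first round;
- each of $u_2$, $m^{-1/2}$ and $\tau_t+\|\Pi\xi_t\|_\infty$ is at most $\bar u$;
- the last term of (14) is at most $\gamma\bar u/2$.

By induction, $u_t\le\bar u$ and $\|e_t\|_\infty\le2\bar u$ for $2\le t\le T$. So the hypotheses of Lemma A.4 hold in every round, and (14) becomes
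$$u_{t+1}\le(1-\gamma/2)u_t+e^{\gamma(T-t)/4}\,O^*(\sigma^2+\sigma/\sqrt m).$$
Summing the geometric series gives $u_T=O^*(\sigma^2+\sigma/\sqrt m)$.

In the last round the entries of $\mathsf P_T$ are $O^*(1/m)$, so $\|\mathsf P_Tv_T\|_\infty=O^*(u_T)$. Equation (8) now gives, entrywise,
$$e_{T+1}=\Pi\xi_T+O^*(\sigma^2+\sigma/\sqrt m).\tag{15}$$
Let $\mathcal E$ be the intersection of all the events used. Its complement has probability $O(m^{-11})\le m^{-10}$.

Under (3), the remainder in (15) is at most $\sigma$, and Lemma A.4(c) gives the entrywise bound. If $\nu\ge\Delta^{-A}\log^2m$, the squared remainder is
$$\frac1\nu\,O^*\Big(\frac{\log^2m}{\nu}+\frac{\log m}{m}\Big)\le\frac1\nu.$$
The variance bound in Lemma A.4(c), applied conditionally on the earlier rounds, then gives the bound on $\mathrm{err}_2$.

Each user enters one batch, so the updates cost $O(nd)$ in total. Distances between the $\hat y_i$ can be computed in $\rho$ coordinates, so pooling costs $O(\rho\alpha^{-1}m\log m)$. There are at most $K/\alpha$ cells, so Steps 3–5 of Algorithm 2 cost $n+m$ times a polynomial in $1/\eta$. ∎

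### A.6. Proofs of Lower Bounds

In both proofs we draw the pairs $(z_l,\theta_l)$ independently. All abilities lie in $[-B,B]$, and all class probabilities exceed $w$ by a constant. Condition 2 of Section 2 then fails with probability exponentially small in $n$. A lower bound for these random populations therefore gives one over $\mathcal P(\Delta)$, up to this probability.

*Proof of Theorem 4.2.* **Model construction.** Index the classes by $c=0,\dots,C-1$, give them equal probabilities, and set all abilities to zero. Let
$$v_i(x)=(-1)^i(\mathbb I\{x=0\}-\mathbb I\{x=1\}),\qquad b_c=(-1)^c\binom{C-1}{c}.$$
For $\omega\in\{0,1\}^m$, give item $i$ in class $c$ the response law
$$\frac1{K+1}+t_{ci}v_i(x),\qquad t_{ci}=c\Delta+\zeta b_c\omega_i.$$
Here $\zeta>0$ is at most a small constant times $\Delta^C$. For small $\Delta$, these are PCMs with parameters in $[-B,B]$, and the parameters are Lipschitz in $t_{ci}$.

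The first step of item $i$ has parameter $(-1)^i\chi(t_{ci})$, where
$$\chi(t)=\log\frac{1+(K+1)t}{1-(K+1)t},\qquad \chi'\ge2(K+1).$$
The alternating signs have variance at least $8/9$. So the separation is at least $3\Delta$ at $\omega=0$, and at least $2\Delta$ for every $\omega$.

**The divergence.** Fix a user's item set, and suppose that $j$ of its items have $\omega_i=1$. Let $P_\omega$ be the law of her responses. We claim that
$$\mathrm{KL}(P_\omega\|P_0)\lesssim j\zeta^2V^{1-C}.\tag{16}$$
If $d\Delta^2>1$, then $V\le2$, and the claim follows by revealing her class.

Suppose that $d\Delta^2\le1$. Under the uniform law on response patterns, the functions $\prod_{i\in I}(K+1)v_i(x_i)$ are orthogonal, with squared norms $(2K+2)^{|I|}$. Because of class $0$, $P_0$ is at least $1/C$ times the uniform law. Bounding KL by the chi-square divergence gives
$$\mathrm{KL}(P_\omega\|P_0)\le C\sum_I(2K+2)^{|I|}\kappa_I^2,\qquad \kappa_I=\frac1C\sum_c\Big(\prod_{i\in I}t_{ci}-(c\Delta)^{|I|}\Big),$$
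where $I$ ranges over subsets of her items.

Let $k=|I|$. The part of $\kappa_I$ that is linear in $\zeta$ contains the finite difference $\sum_cb_cc^{k-1}$, so it vanishes for $k<C$. It is bounded by $A_2^k\zeta\Delta^{k-1}$ for a constant $A_2$, and it is nonzero for at most $jd^{k-1}/(k-1)!$ sets of size $k$. The rest of $\kappa_I$ is bounded by $A_2^k\zeta^2\Delta^{k-2}$, and it is nonzero for at most $j^2d^{k-2}/(k-2)!$ such sets. Summing over $k$ gives
$$\mathrm{KL}(P_\omega\|P_0)\lesssim j\zeta^2(d\Delta^2)^{C-1}+j^2\zeta^4.$$
Now $j\zeta^2\le d\Delta^{2C}\le(d\Delta^2)^{C-1}$ and $d\Delta^2\le2/V$, so (16) follows.

The mean of $j$ is $d\|\omega\|_1/m$. Hence the divergence for the whole sample is $\lesssim\nu\|\omega\|_1\zeta^2V^{1-C}$.

**Applying Fano's inequality.** We use vectors $\omega$ supported on the first $m'=\lfloor m/2\rfloor$ items.

- For $\mathrm{err}_\infty$, take the $m'$ unit vectors and $\zeta^2=a'V^{C-1}\log m/\nu$.
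- For $\mathrm{err}_2$, take at least $2^{m'/8}$ vectors at mutual Hamming distance at least $m'/8$, which exist by the Varshamov–Gilbert bound, and $\zeta^2=a'V^{C-1}/\nu$.

Condition (3) makes $\zeta$ as small as required.

For two hypotheses, the difference of their class-$0$ parameters has an entry of size at least $4\zeta$ on each item where they differ. It vanishes on at least half of all steps. After centering, its norm is therefore $\gtrsim\zeta$ in the relevant metric. A nontrivial relabeling gives distance at least $\Delta\ge\zeta$.

For a small constant $a'$, Fano's inequality gives testing error at least $3/4$. An estimator with error less than half the mutual distance identifies the hypothesis, so the theorem follows. ∎

*Proof of Theorem 4.3.* Let $d_0=4C-3$. For $j=0,\dots,2C-1$, put $x_j=\cos(j\pi/(2C-1))$. Let $q_j=1/2$ at the two endpoints and $q_j=1$ otherwise. The discrete orthogonality of cosines gives
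$$\sum_{j\text{ even}}q_jf(x_j)=\sum_{j\text{ odd}}q_jf(x_j)\quad\text{for all polynomials }f\text{ of degree at most }2C-2.\tag{17}$$
On each side, the normalized weights are at least $1/(2C-1)>w$. We construct a class for each $j$, and compare the mixture of the even classes with the mixture of the odd classes. Below, $\varepsilon>0$ is a small constant.

**The case $K=1$.** Give the odd items success probability $\frac12+y+\varepsilon$ and the even items success probability $\frac12+y-\varepsilon$. This is a Rasch model. Its ability is the mean of the two logits, and its difficulties are $\mp b(y)$, where
$$b(y)=\frac12\int_{y-\varepsilon}^{y+\varepsilon}\frac{dx}{1/4-x^2}.$$
The function $b$ is even and strictly increasing in $|y|$. So $y$ and $-y$ are two abilities in the same class.

In class $j$, let $y=\pm\varepsilon\sqrt{1+x_j}$ with equal probabilities. The probability of a pattern on at most $d_0$ items is a polynomial in $y$ of degree at most $d_0$. Averaging over the sign leaves a polynomial in $x_j$ of degree at most $2C-2$. By (17), the two mixtures with weights proportional to $q_j$ have the same law.

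**The case $K\ge2$.** For $\lambda$ near $1$, set $\beta_{(i,k)}=(-1)^k\log\lambda$ for all items. A response $x$ then has probability $\lambda^{\mathbb I\{x\text{ odd}\}}e^{x\theta}/\mathcal Z_\lambda(\theta)$, where $\mathcal Z_\lambda$ is the normalizer.

Let $I_t=\int_{-B}^Be^{t\theta}d\theta$. The functions $e^{t\theta}$, $t=0,\dots,Kd_0$, are linearly independent. Their span therefore contains a unique $f_\lambda$ with
$$\int_{-B}^Be^{t\theta}f_\lambda(\theta)\,d\theta=\lambda^{-\mathbb I\{t\text{ odd}\}}I_t,\qquad t=0,\dots,Kd_0.$$
It depends continuously on $\lambda$, and $f_1=1$. So it is positive on $[-B,B]$ for $\lambda$ near $1$.

Use the unnormalized ability density $\mathcal Z_\lambda^{d_0}f_\lambda$. Consider a pattern of $d_0$ responses with total $t$ and with $o$ odd entries. Since $o$ and $t$ have the same parity, its mass is
$$\lambda^{o}\lambda^{-\mathbb I\{t\text{ odd}\}}I_t=(\lambda^2)^{\lfloor o/2\rfloor}I_t.$$
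This is a polynomial in $\lambda^2$ of degree at most $2C-2$.

In class $j$ take $\lambda^2=1+\varepsilon x_j$. Normalize its density, and give the class a weight proportional to $q_j$ times the mass of the unnormalized density. By (17), the two mixtures have the same law for $d_0$ responses, and hence for fewer. The masses tend to a common limit as $\varepsilon\to0$, so the weights exceed $w$ for small $\varepsilon$.

**Conclusion.** In both cases, all parameters and abilities lie in $[-B,B]$ for small $\varepsilon$. The $2C$ item parameter vectors are distinct multiples of one sign vector, whose variance is at least $8/9$. After centering, they are therefore at mutual distance at least some constant $2a>0$, independent of $m$.

The two populations produce identically distributed data, and no estimate has error less than $a$ for both. Under one of them, the error is at least $a$ with probability at least $1/2$. Subtracting the probability that condition 2 fails proves the theorem. ∎

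### A.7. Additional Proofs

*Proof of Proposition 4.4.* A *witness* for $(\beta,\beta')$ is a pair of steps on different items with $\beta_s-\beta_{s'}\ne\beta'_s-\beta'_{s'}$. If a set of two or more items contains no witness, then $\beta-\beta'$ is constant on it. Hence a witness exists when $\mathrm{ham}\ge1$. When $\mathrm{ham}\ge4C-3$, one exists that avoids any given $4C-4$ items.

Fix a true class $c$. List the other true parameter vectors and all those of the competing mixture. The list has at most $2C-1$ entries. We claim that it cannot happen that one entry is at distance at least $1$ from $\beta_c^*$ while all the others are at distance at least $4C-3$.

If it did, we could choose witnesses on disjoint items, one for each entry $\beta'$, starting with the exceptional entry. Multiply the corresponding statistics $\phi(\beta'_s-\beta'_{s'})$. The product involves at most $4C-2$ items. By (2), its mean is zero in every listed class, at every ability. In class $c$, its mean is nonzero and has the same sign at every ability. The two mixtures would then give it different means, which proves the claim.

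By the claim, each true class has a partner in the competing mixture at distance at most $4C-4$. The distance $\mathrm{ham}$ satisfies the triangle inequality, so these partners are distinct and exhaust the competing mixture. Each true class is at distance at least $(8C-7)-(4C-4)=4C-3$ from the partners of the other classes. A second use of the claim shows that its distance from its own partner is zero. ∎
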